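# Optimal Specification Tests For Linear Asset Pricing Models With Weak (Proxy) Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification test that keeps its size under weak (proxy) factors has no power against useless factors, unless the volatility of the stochastic discount factor is bounded. We determine how much power a bound $R$ buys and which test obtains it. In the Gaussian linear factor model with any number of assets, every test is matched in size and power by a test that forms one portfolio from average returns and the error covariance, and rejects when the betas of that portfolio are too small. The match holds at all expected returns simultaneously, and its cost vanishes as $R$ grows. A useless factor can therefore be exposed exactly when an investor could learn a portfolio whose Sharpe ratio is large relative to $R/\sqrt T$. When the covariance is unknown, we give a test that controls size in finite samples and attains the asymptotic power envelope of invariant tests.

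## 1 Introduction

Linear factor models are commonly judged by the distance of Hansen and Jagannathan (1997) (HJ) or by the $\mathcal J$ test. Many proposed factors are only weakly correlated with returns, and both tools then fail, in opposite ways. The HJ test can reject correct models far too often (Kong, 2023). The $\mathcal J$ test can keep its size, but its power against a misspecified model with a useless factor is no larger than that size (Gospodinov et al., 2017; see also Kleibergen and Zhan, 2022).

The second failure cannot be avoided by a better statistic. A useless factor is a limit of valid proxies that become weaker and weaker, so an argument of the type in Dufour (1997) applies to every test. Kong (2023) proposes two ways out. The HJS test confines the coefficients of the stochastic discount factor (SDF) to a compact set, and the HJN test uses a large cross-section. This leaves the basic question open: how much power can a valid test have, and how should it use the cross-section?

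This paper answers the question. We express the restriction as a bound $R$ on SDF volatility, as in the good-deal bounds of Cochrane and Saá-Requejo (2000). A weak proxy can price assets only through a volatile SDF (Kan and Zhou, 2006), so $R$ states how weak a proxy may be under the null.

The *first result* is a complete class theorem. A test may combine the estimated betas of $N$ assets in any way, for example through quadratic forms, maxima or variable selection. Theorem 3.1 shows that none of this is needed. From any test we construct a rule for choosing a single portfolio, and the betas of that portfolio give the same size and power up to an explicit error. The error involves neither $N$ nor the expected returns. Optimal testing thereby becomes a problem of portfolio choice, for every assumption one may wish to place on expected returns.

The *second result* treats an unknown covariance matrix. We give a test with finite-sample size control for any $N$. When $N/T\to\kappa<1$, it attains the power envelope of all tests that are invariant to repackaging the assets. With many assets it can have power close to one where the HJS test has trivial power. We also show that no cross-section, however large, identifies the premium of a weak proxy for a pervasive factor.

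The closest optimality results that we know concern a specified coefficient value in instrumental variables regression (Andrews and Stock, 2007), or are computed numerically for a small number of nuisance parameters (Elliott et al., 2015). Recent tests for many assets (Liu et al., 2026; Zhao and Zhuang, 2026) address pricing errors, and not a volatility bound for weak non-traded factors. The Sharpe ratios that can be learned from data are studied by Pav (2014), Da et al. (2024) and Kan et al. (2024). Our proof combines the Maurey–Pisier interpolation (Pisier, 1986) with the energy increment argument used in boosting and regularity lemmas (Trevisan et al., 2009). Its one-portfolio step is a classical equivalence test (Lehmann and Romano, 2005).

Section 2 sets out the model and the problems. Section 3 gives the complete class theorem, Section 4 treats an unknown covariance, and Section 5 concludes. Proofs are in the Appendix.

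We write $|\cdot|$ for the Euclidean norm and $\omega_1$ for the first coordinate vector of $\mathbb R^K$. For $\zeta_K\sim N(0,I_K)$, let
$$G_c(r)=\mathbb P(|r\omega_1+\zeta_K|\le c),\qquad r\ge0,\ c\in[0,\infty].$$
This function is decreasing and 1-Lipschitz in $r$. In limits, $K$ is fixed and $N,\mu,\beta,\Sigma,R$ may depend on $T$.

## 2 Models and Problems

### 2.1 Baseline model setting

Let $x_t$ be an $N\times1$ vector of excess returns and $g_t$ a $K\times1$ vector of non-traded (proxy) factors. As in Gibbons et al. (1989), we condition on the factors.

**Assumption 2.1.** For $t=1,\dots,T$,
$$x_t=\mu+\beta g_t+u_t,\qquad u_t\sim\text{i.i.d. }N(0,\Sigma),$$
with $\Sigma$ positive definite, $\sum_tg_t=0$ and $\sum_tg_tg_t'=TI_K$.

The matrix $\Sigma$ is otherwise unrestricted, so it can contain omitted factors of any number and strength. An orthogonal transformation of the time index turns the data into independent pieces:

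- the average return $\widehat\mu\sim N(\mu,\Sigma/T)$;
- the matrix $Y=\sqrt T\,\widehat\beta$, whose columns are independent $N(\sqrt T\beta_k,\Sigma)$;
- residual vectors $e_1,\dots,e_{T-K-1}$, which are i.i.d. $N(0,\Sigma)$.

The SDF $m_t=1-\theta'g_t$ has volatility $|\theta|$ and pricing errors $\mu-\beta\theta$. The null hypothesis is
$$H_R:\quad \mu=\beta\theta\ \text{ for some }|\theta|\le R.$$
We write
$$h=\sqrt T/R,\qquad s=(\mu'\Sigma^{-1}\mu)^{1/2},$$
so that $s$ is the maximal Sharpe ratio, measured with residual risk.

Suppose that returns load on latent factors $f_t=d\,g_t+v_t$ with loadings $\Lambda$ and premia $\lambda$, as in Kong (2023). Then $\mu=\Lambda\lambda$, $\beta=\Lambda d$ and $\theta=d^{-1}\lambda$. For a weak proxy, $d$ is of order $T^{-1/2}$ and $\theta$ is of order $\sqrt T$. A null that admits such proxies thus has bounded $h$. A fixed compact set for $\theta$ excludes them.

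For a test $\phi$ with values in $[0,1]$, and with $\Sigma$ suppressed in the notation, define:

- $\operatorname{size}(\phi,\mu)$, the supremum of the rejection probability over all $\beta$ such that $H_R$ holds;
- $\operatorname{pow}_\tau(\phi,\mu)$, for $0\le\tau<1$, the rejection probability at $\beta=\tau\mu\omega'/R$, averaged over unit vectors $\omega\in\mathbb R^K$.

For $\tau=0$ the factors are useless. For $\tau>0$ they are proxies so weak that pricing requires volatility $R/\tau$.

### 2.2 Problems and asymptotic properties

For $0<\alpha<1$, let
$$\Pi(\alpha,r,\tau)=G_c(\tau r),\qquad\text{where $c$ solves }G_c(r)=\alpha.$$
Put $\Pi(\alpha,r)=\Pi(\alpha,r,0)$ and $\Pi(\alpha,\infty)=1$. For $K=1$ and $\alpha=0.05$, the values of $\Pi(\alpha,r)$ at $r=1,2,3,4$ are $0.08$, $0.33$, $0.82$ and $0.98$.

*1. The conflict between size and power.* The next bound holds even if $\mu$ and $\Sigma$ are known.

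**Lemma 2.1.** Under Assumption 2.1, $\operatorname{size}(\phi,\mu)\le\alpha$ implies $\operatorname{pow}_\tau(\phi,\mu)\le\Pi(\alpha,hs,\tau)$.

*Proof:* See Appendix A.

As $R\to\infty$ with everything else fixed, the bound tends to $\alpha$. Without a volatility bound, all power against useless factors is therefore paid for in size. The lemma is not sharp when $\mu$ is hard to learn, and Section 3 removes that gap.

*2. The role of a large cross-section.* In the latent factor model, $\Sigma\succeq\Lambda\operatorname{Var}(v_t)\Lambda'$. Hence $s^2\le\lambda'\operatorname{Var}(v_t)^{-1}\lambda$ for every $N$.

**Lemma 2.2.** Suppose Assumption 2.1 holds with $K=1$, $\beta=\mu/\theta$ and $s$ bounded. Fix $\nu>0$. Whatever the growth of $N$, no estimator satisfies $\widehat\theta/\theta\to_p1$ at both $\theta=\sqrt T/\nu$ and $\theta=\sqrt T/(2\nu)$.

*Proof:* The Kullback–Leibler divergence between the two laws is $s^2\nu^2/2$. It is bounded, so they cannot be told apart with probability tending to one. ∎

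The same holds with gross returns and random Gaussian factors. Revealing $\lambda+f_t$ leaves only its regression on $g_t$, in which a change of order $T^{-1/2}$ cannot be detected consistently. The rate stated for the four-pass estimator in Theorem 4.1 of Kong (2023) therefore cannot hold for a weak proxy of a pervasive factor. There is no conflict with Anatolyev and Mikusheva (2022), whose weak loadings are not spanned by the loadings of the omitted factors.

## 3 Specification test with any N: portfolio tests

In this section $\Sigma$ is known. The upper bounds on power apply all the more when it is unknown.

### 3.1 Portfolio tests

A *rule that uses $T'$ periods* is a possibly randomized function of an estimate $N(\mu,\Sigma/T')$ of mean returns that is independent of $Y$. For $T'=T$ this estimate is $\widehat\mu$. A *portfolio test* has two steps.

**Step (1):** Use a rule to choose a portfolio $w$ with $w'\Sigma w=1$ and a threshold $c\in[0,\infty]$.

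**Step (2):** Reject if $|Y'w|\le c$.

Under $H_R$ we have $|w'\mu|=|w'\beta\theta|\le R|\beta'w|$. A portfolio with a large Sharpe ratio $|w'\mu|$ must have large betas, and the test rejects when it does not. Given $(w,c)$, the vector $Y'w$ is $N(\sqrt T\beta'w,I_K)$. A portfolio test $\psi$ therefore satisfies
$$\operatorname{size}(\psi,\mu)=\mathbb E\,G_c(h|w'\mu|),\qquad \operatorname{pow}_\tau(\psi,\mu)=\mathbb E\,G_c(\tau h|w'\mu|).\tag{1}$$
The supremum that defines the size is attained at $\beta=\mu\omega_1'/R$.

### 3.2 Complete class theorem and power envelope

**Theorem 3.1.** Suppose Assumption 2.1 holds. Fix $\Sigma$, $\tau\in[0,1)$ and $\delta\in(0,1)$, and let
$$n=\frac{88\,(K+2\log(1/\delta))}{(1-\tau)^2\delta^4}\cdot\frac{T}{R^2}.$$
For every test $\phi$ there is a portfolio test $\psi$, whose rule uses $T+n$ periods, such that for all $\mu\in\mathbb R^N$ simultaneously,
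$$\operatorname{size}(\psi,\mu)\le\operatorname{size}(\phi,\mu)+7\delta,\qquad \operatorname{pow}_\tau(\psi,\mu)\ge\operatorname{pow}_\tau(\phi,\mu)-7\delta.$$

*Proof:* See Appendix A.

The extra sample $n$ is a vanishing fraction of $T$ whenever $R\to\infty$. Under weak proxy asymptotics it is bounded, whatever $N$ and $T$ are. The numerical constant is large, and the theorem serves to identify the optimal tests and their power, not to implement them.

The comparison holds at each $\mu$, so it applies to any maintained assumption $\mu\in\mathcal M_T$, such as sparsity or a factor structure. We call $s_T^*>0$ the *attainable Sharpe ratio* of $\mathcal M_T$ if, for every $\epsilon>0$:

(a) some rules using $T$ periods satisfy $\inf_{\mu\in\mathcal M_T}\mathbb P(|w'\mu|\ge(1-\epsilon)s_T^*)\to1$;

(b) all rules using $T+o(T)$ periods satisfy $\sup_{\mu\in\mathcal M_T}\mathbb P(|w'\mu|\le(1+\epsilon)s_T^*)\to1$.

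**Corollary 3.1.1.** Suppose Assumption 2.1 holds and $R\to\infty$.

(i) If some tests have $\operatorname{size}\to0$ and $\operatorname{pow}_0\to1$ uniformly on $\mathcal M_T$, then some rules using $T+o(T)$ periods satisfy $\sqrt T|w'\mu|/R\to_p\infty$ uniformly on $\mathcal M_T$. Conversely, rules that use $T$ periods and have this property yield such tests.

(ii) If $\mathcal M_T$ has attainable Sharpe ratio $s_T^*$ and $\sqrt T s_T^*/R\to r\in[0,\infty]$, then
$$\sup_\phi\ \inf_{\mu\in\mathcal M_T}\operatorname{pow}_0(\phi,\mu)\ \to\ \Pi(\alpha,r),$$
where the supremum is over all tests with size at most $\alpha$ on $\mathcal M_T$.

*Proof:* See Appendix A.

**Example 3.1.** Let $\mathcal M_T=\{\mu:\mu'\Sigma^{-1}\mu=s^2\}$ with $s>0$ fixed, and let $N/T\to\kappa\in[0,\infty)$. The attainable Sharpe ratio is $s^2/\sqrt{s^2+\kappa}$ (see Appendix A). If $\mu$ is also known to lie in a subspace of fixed dimension, such as the span of pervasive loadings, it is $s$ for every $N$.

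We can now measure what is lost by using all $N$ pricing errors. In the present model the Anderson–Rubin statistic is
$$AR(\theta)=T(\widehat\mu-\widehat\beta\theta)'\Sigma^{-1}(\widehat\mu-\widehat\beta\theta)/(1+|\theta|^2).$$
Consider the HJS test of Kong (2023) with weighting matrix $\Sigma^{-1}$ and parameter space $\{|\theta|\le R\}$. Each of its two steps has level at most $\alpha$. It therefore accepts whenever some admissible $\theta$ has $AR(\theta)\le\chi^2_{N,1-\alpha}$.

**Proposition 3.2.** In Example 3.1, let $N\to\infty$, $h\to\infty$ and $h/N^{1/4}\to0$. The optimal power against useless factors tends to one, while the power of this HJS test is at most $\alpha+o(1)$.

*Proof:* The first claim is Corollary 3.1.1(ii). For the second, fix $\theta$ with $|\theta|=R$. At $\beta=0$, $AR(\theta)$ is noncentral $\chi^2_N$ with noncentrality at most $h^2s^2=o(\sqrt N)$. It exceeds $\chi^2_{N,1-\alpha}$ with probability tending to $\alpha$. ∎

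## 4 Specification testing with unknown covariance

### 4.1 A feasible portfolio test

The following procedure estimates the Sharpe ratio of the portfolio from a small part of the information in the sample. The first step is Gaussian data splitting (Rasines and Young, 2023), with a residual vector as the added noise. Let $q=\lceil\sqrt T\rceil$, $n_2=(T^{-1}+T^{-1/2})^{-1}$ and $\alpha_0=\alpha/T$, and suppose $T\ge K+q+2$. Write $F_{k,q}(\ell)$ for the noncentral $F$ distribution with noncentrality $\ell$.

**Step (1):** Set $X_1=\widehat\mu+T^{-3/4}e_1$ and $X_2=\widehat\mu-T^{-1/4}e_1$. These are independent, and $X_2\sim N(\mu,\Sigma/n_2)$.

**Step (2):** Choose any portfolio $w\neq0$ from $X_1$ and the residuals $e_i$, $i>q+1$. Let $s_w=|w'\mu|/\sqrt{w'\Sigma w}$ be its Sharpe ratio.

**Step (3):** Set $\widehat\sigma^2=q^{-1}\sum_{i=2}^{q+1}(w'e_i)^2$. Let $\widehat s$ be the lower $1-\alpha_0$ confidence bound for $s_w$ obtained by inverting $n_2(w'X_2)^2/\widehat\sigma^2\sim F_{1,q}(n_2s_w^2)$.

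**Step (4):** Reject if $|Y'w|^2/(K\widehat\sigma^2)$ is below the $\alpha-\alpha_0$ quantile of $F_{K,q}(h^2\widehat s^2)$.

**Theorem 4.1.** Under Assumption 2.1, this test has size at most $\alpha$ for all $N,T,R,\mu$ and $\Sigma$. If $h\to h_0\in(0,\infty)$ and $s_w\to_ps^*<\infty$, its power $\operatorname{pow}_\tau$ tends to $\Pi(\alpha,h_0s^*,\tau)$.

*Proof:* See Appendix B.

Any portfolio that is consistent for the maximal Sharpe ratio thus attains the bound of Lemma 2.1. Without structure on $\mu$ and $\Sigma$, the natural choice is the sample tangency portfolio
$$w=\Big(\sum_{i>q+1}e_ie_i'\Big)^{-1}X_1.\tag{2}$$

Call a test *invariant* if it is unchanged when $x_t$ is replaced by $Ax_t$, for $A$ nonsingular, and when the factors are rotated. The next theorem covers weak loadings in every direction, and not only loadings proportional to $\mu$.

**Theorem 4.2.** Suppose Assumption 2.1 holds with $N\to\infty$, $N/T\to\kappa\in[0,1)$, $h\to h_0\in(0,\infty)$ and $s\to s_0\in(0,\infty)$. Suppose that $T\beta'\Sigma^{-1}\beta$ is bounded and $R|\beta'\Sigma^{-1}\mu|/s^2\to\tau$. Put
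$$s^*=s_0^2\sqrt{\frac{1-\kappa}{s_0^2+\kappa}}.$$

(i) If $\tau<1$, every invariant test of level $\alpha$ rejects with probability at most $\Pi(\alpha,h_0s^*,\tau)+o(1)$. The test of this section with portfolio (2) attains the bound.

(ii) If $\tau>1$, every invariant test of level $\alpha$ rejects with probability at most $\alpha+o(1)$, whether or not the model is correct.

Both parts also hold for bounded $N$ if the columns of $\beta$ are proportional to $\mu$. If instead $N\ge T$, every invariant test has constant rejection probability.

*Proof:* See Appendix B.

The constant $s^*$ is the limiting out-of-sample Sharpe ratio of the sample tangency portfolio. The theorem shows that with many assets and weak factors, the volatility bound is the only implication of the model that an invariant test can check.

**Remark:** Portfolio tests are aimed at weak factors. To detect misspecification with strong factors as well, one can also reject when a $\mathcal J$ test rejects, and divide $\alpha$ between the two tests.

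### 4.2 Validity without normality

Portfolio tests remain valid under heteroskedasticity and non-normality if the portfolio is chosen on a separate sample. Let $(x_t,g_t)$ be i.i.d., with $g_t$ scaled to have identity covariance. The null is now $\mathbb Ex_t=\operatorname{Cov}(x_t,g_t)\theta$ for some $|\theta|\le R$.

Choose $w$ from the first $o(T)$ periods. On the remaining $T_1$ periods, compute:

- the sample Sharpe ratio $\widetilde s$ of $w'x_t$;
- the sample mean $\widehat\rho$ and covariance $\widehat\Omega$ of the product of $w'x_t$ and $g_t$, each standardized in the sample.

Let $Q_\alpha(v,\Omega)$ be the $\alpha$ quantile of $|N(v,\Omega)|$. Reject if
$$\sqrt{T_1}\,|\widehat\rho|\le\inf\big\{Q_\alpha(v,\widehat\Omega):|v|\ge\sqrt{T_1}\,|\widetilde s|/R\big\}.\tag{3}$$

**Proposition 4.3.** Suppose $R\to\infty$. Suppose also that, uniformly over portfolios and data generating processes:

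- Sharpe ratios are bounded;
- standardized portfolio returns and factors have bounded sixth moments;
- the covariance matrix of their product has eigenvalues bounded away from zero.

Then test (3) has asymptotic size at most $\alpha$, for any $N$. If $g_t$ is independent of $x_t$, $h\to h_0\in(0,\infty)$, and the Sharpe ratio of $w$ tends in probability to $s^*\ge0$, its power tends to $\Pi(\alpha,h_0s^*)$.

*Proof:* See Appendix B.

## 5 Conclusions

A bound on SDF volatility makes a model with weak (proxy) factors testable, and one portfolio carries essentially all the evidence against factors that are useless or too weak. The attainable power depends on the cross-section only through the Sharpe ratio that can be learned from it.

The optimality results are proved for Gaussian errors. The rule in Theorem 3.1 may use $\Sigma$. When $\Sigma$ is unknown and the maximal Sharpe ratio cannot be attained, we prove optimality only among invariant tests.

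## Appendix A: Proofs related to sections 2 and 3

Premultiplying the data by $\Sigma^{-1/2}$, we take $\Sigma=I_N$. The residuals are then ancillary, and we integrate them out of $\phi$. We also average $\phi$ over the rotations $Y\mapsto YO$, $O\in O(K)$. This leaves $\operatorname{pow}_\tau$ unchanged and does not increase the size. Below, $\zeta$ is an $N\times K$ standard normal matrix, and $\xi$, with or without decoration, is a standard normal $N$-vector.

**Lemma A.1.** Let $\phi:\mathbb R^{N\times K}\to[0,1]$ satisfy $\phi(yO)=\phi(y)$ for all $O\in O(K)$, and let $F(z)=\mathbb E\phi(z\omega_1'+\zeta)$. If $z\ne0$ and $F(z)=G_c(|z|)$, then $F(\tau z)\le G_c(\tau|z|)$ for $0\le\tau\le1$.

*Proof.* By invariance, $F(\tau z)=\mathbb E[\phi(\zeta)L_\tau]$, where
$$L_\tau=\mathbb E_\omega\exp(\tau z'\zeta\omega-\tau^2|z|^2/2)$$
and $\omega$ is uniform on the unit sphere. This $L_\tau$ is the ratio of the $\chi^2_K(\tau^2|z|^2)$ density to the $\chi^2_K$ density, evaluated at $|\zeta'z|^2/|z|^2$. The noncentral chi-square family has monotone likelihood ratio, so $L_\tau/L_1$ is nonincreasing in $|\zeta'z|$. By the Neyman–Pearson lemma, the indicator of $\{|\zeta'z|\le c|z|\}$ maximizes $\mathbb E[\phi L_\tau]$ given $\mathbb E[\phi L_1]=G_c(|z|)$. Its value is $G_c(\tau|z|)$. ∎

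*Proof of Lemma 2.1.* The case $\mu=0$ is immediate, since $\beta=0$ then satisfies $H_R$. Otherwise integrate $\widehat\mu$ out of $\phi$. The point $\beta=\mu\omega_1'/R$ satisfies $H_R$, so $F(h\mu)\le\alpha$. Also $\operatorname{pow}_\tau=F(\tau h\mu)$. Apply Lemma A.1 with $z=h\mu$, and note that $\Pi$ is increasing in $\alpha$. ∎

The next lemma is the main step. If a smooth function distinguishes an unknown vector $\eta$ from its projection on a subspace, one noisy observation of $\eta$ yields a new direction that is correlated with $\eta$.

**Lemma A.2.** Let $f:\mathbb R^N\to[0,1]$ be continuously differentiable with $|\nabla f|\le\pi^{-1/2}$, and put $\bar f(z)=\mathbb Ef(z+\xi/\sqrt2)$. Let $P$ be an orthogonal projection. From $v=\eta+\xi/\sqrt2$ and independent randomization, without knowledge of $\eta$, one can construct a vector $w$ with $Pw=0$ and $|w|\le1$ such that, for all $\eta\in\mathbb R^N$ and $\ell\ge0$,
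$$\mathbb E\min(|w'\eta|,1+\ell)\ \ge\ |\bar f(\eta)-\bar f(P\eta)|-3e^{-\ell^2/2}.$$

*Proof.* Put $Q=I-P$ and draw $\tilde\xi$ independently. For $0\le a\le\pi/2$, define
$$z_a=Pv+\sin a\,Qv+\cos a\,Q\tilde\xi/\sqrt2,\qquad w=\int_0^{\pi/2}Q\nabla f(z_a)\cos a\,da.$$
Clearly $Pw=0$ and $|w|\le1$. Moreover,
$$z_a\sim N(P\eta+\sin a\,Q\eta,\ I/2),\qquad \frac{dz_a}{da}=\cos a\,Q\eta+\frac{\xi_a}{\sqrt2},$$
where $\xi_a=Q(\cos a\,\xi-\sin a\,\tilde\xi)$. The vectors $\xi_a$ and $z_a$ are jointly normal and uncorrelated, hence independent. Integrating the derivative of $f(z_a)$ gives
$$w'\eta=f(z_{\pi/2})-f(z_0)-V,\qquad V=\frac1{\sqrt2}\int_0^{\pi/2}\nabla f(z_a)'\xi_a\,da.$$
By independence $\mathbb EV=0$, so $\mathbb E\,w'\eta=\bar f(\eta)-\bar f(P\eta)$.

Given $z_a$, the variable $\nabla f(z_a)'\xi_a$ is centered normal with variance at most $1/\pi$. Jensen's inequality in $a$ then gives, for real $k$,
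$$\mathbb Ee^{kV}\le e^{k^2\pi/16}\le e^{k^2/2}.$$
Hence $\mathbb P(|V|>y)\le2e^{-y^2/2}$, and $\mathbb E(|V|-\ell)_+\le3e^{-\ell^2/2}$. Since $|w'\eta|\le1+|V|$, we have
$$\min(|w'\eta|,1+\ell)\ge|w'\eta|-(|V|-\ell)_+ .$$
Taking expectations proves the claim. ∎

*Proof of Theorem 3.1.* Put $\eta=h\mu$ and
$$\ell=\sqrt{2\log(1/\delta)},\qquad b=1+\ell,\qquad A=1+\frac{2(\sqrt K+\ell)}{1-\tau},\qquad J=\Big\lceil\frac{A^2+b^2}{\delta^2}\Big\rceil.$$
We have $A^2+b^2\le10(\sqrt K+\ell)^2/(1-\tau)^2$. Therefore
$$J\le\frac{22(K+2\log(1/\delta))}{(1-\tau)^2\delta^2},\qquad 2Jh^2+\frac{2Jh^2}{\delta^2}\le n.$$

**Step (1): the data.** A $N(\mu,I/(T+n))$ vector can be split by randomization into independent $N(\mu,I/n_i)$ vectors whenever $\sum_in_i\le T+n$. To do so, fill in a Brownian bridge and take its increments. We thus obtain the independent vectors
$$X\sim N(\mu,I/T),\qquad v_0,\dots,v_{J-1}\sim N(\eta,I/2),\qquad v_*\sim N\big(\eta,\delta^2I/(2J)\big).$$

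Condition on $X$ and let $F(z)=\mathbb E_\zeta\phi(X,z\omega_1'+\zeta)$. This function is known to the rule and is 1-Lipschitz. It satisfies
$$\mathbb EF(\eta)\le\operatorname{size}(\phi,\mu),\qquad\mathbb EF(\tau\eta)=\operatorname{pow}_\tau(\phi,\mu).\tag{4}$$

Define $f_1$ in the same way as $F$, but with variance $1/2$ in the first column of $\zeta$. Since $0\le\phi\le1$, differentiating the normal density gives $|\nabla f_1|\le\sqrt2/\sqrt{2\pi}=\pi^{-1/2}$. Let
$$f_2(z)=\mathbb Ef_1\big(\tau z+\sqrt{(1-\tau^2)/2}\;\xi\big).$$
Both functions satisfy the conditions of Lemma A.2, with $\bar f_1(z)=F(z)$ and $\bar f_2(z)=F(\tau z)$.

**Step (2): a subspace that the test cannot see beyond.** Let $P_0$ project on a fixed line. Given $P_j$, apply Lemma A.2 with $v_j$ to $f_1$ and to $f_2$. This gives two vectors $w_{j1}$ and $w_{j2}$. Let $P_{j+1}$ project on the span of these vectors and the range of $P_j$. Put
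$$r_j=|P_j\eta|,\qquad U_j=\max_{i=1,2}|w_{ji}'\eta|,$$
$$D_j=\max\big\{|F(\eta)-F(P_j\eta)|,\ |F(\tau\eta)-F(\tau P_j\eta)|\big\}.$$

The new vectors are orthogonal to the range of $P_j$ and have norm at most one, so $r_{j+1}^2-r_j^2\ge U_j^2$. At most one index has $r_j\le A<r_{j+1}$. Hence, on every sample path,
$$\sum_{j<J}1\{r_j\le A\}\min(U_j,b)^2\le A^2+b^2.$$
By Lemma A.2 and Jensen's inequality, the conditional mean of $\min(U_j,b)^2$ given the past is at least $(D_j-3\delta)_+^2$.

Now draw $j$ uniformly from $\{0,\dots,J-1\}$, independently of everything else. Write $P=P_j$ and $D=D_j1\{r_j\le A\}$. The last two facts give $\mathbb E(D-3\delta)_+^2\le(A^2+b^2)/J\le\delta^2$. Hence
$$\mathbb ED\le4\delta.\tag{5}$$

**Step (3): the portfolio and the threshold.** Put
$$z=Pv_*,\qquad w=z/|z|,\qquad\Delta=|z-P\eta|.$$
Almost surely $z\ne0$. The rank of $P$ is at most $2J$, so $\mathbb E\Delta\le\delta$. Since $w$ lies in the range of $P$, we also have $\big|\,|w'\eta|-|z|\,\big|\le\Delta$.

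If $|z|\le A-1$, choose $c$ such that $G_c(|z|)=F(z)$. Otherwise choose $c=(1+\tau)|z|/2$. We claim that in both cases
$$G_c(|z|)\le F(\eta)+D+\Delta+\delta,\qquad G_c(\tau|z|)\ge F(\tau\eta)-D-\Delta-\delta.\tag{6}$$
Both inequalities are trivial if $\Delta>1$, so let $\Delta\le1$.

If $|z|\le A-1$, then $r_j\le A$ and $D=D_j$. We have $G_c(|z|)=F(z)$ by construction and $G_c(\tau|z|)\ge F(\tau z)$ by Lemma A.1. Replacing $z$ by $P\eta$ in $F$ costs at most $\Delta$. Replacing $P\eta$ by $\eta$ costs at most $D$. This gives (6).

If $|z|>A-1$, then $|z|-c=c-\tau|z|\ge\sqrt K+\ell$. Gaussian concentration gives $\mathbb P(|\zeta_K|\ge\sqrt K+\ell)\le\delta$. Thus $G_c(|z|)\le\delta$ and $G_c(\tau|z|)\ge1-\delta$, which again gives (6).

**Step (4): conclusion.** The pair $(w,c)$ is independent of $Y$ and was constructed without knowledge of $\mu$, so it defines a portfolio test $\psi$. Replacing $|z|$ by $|w'\eta|$ in (6) costs at most another $\Delta$. Take expectations and use (1), (4) and (5). The total error in each inequality is at most $4\delta+2\delta+\delta=7\delta$. ∎

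*Proof of Corollary 3.1.1.* (i) Apply Theorem 3.1 with $\tau=0$ and with $\delta\to0$ slowly enough that $n=o(T)$. By (1), uniformly on $\mathcal M_T$,
$$\mathbb EG_c(0)\to1,\qquad\mathbb EG_c(h|w'\mu|)\to0.$$
The first limit forces $c\to_p\infty$, and the second then forces $h|w'\mu|\to_p\infty$. For the converse, choose $b_T\to\infty$ so slowly that $\sup_\mu\mathbb P(h|w'\mu|\le b_T)\to0$, and take $c=b_T/2$.

(ii) For the lower bound, take the rule in (a) and choose $c$ such that $G_c((1-\epsilon)hs_T^*)=\alpha-\epsilon$. By (1), the size is eventually at most $\alpha$, and the power is $\Pi(\alpha-\epsilon,(1-\epsilon)hs_T^*)$. Let $\epsilon\to0$.

For the upper bound we may assume $r<\infty$. Given a test of size $\alpha$, apply Theorem 3.1 with $\delta$ fixed, so that $n=o(T)$. Put $r_T=(1+\epsilon)hs_T^*$. By (b), there are $\mu_T\in\mathcal M_T$ at which $h|w'\mu_T|\le r_T$ with probability tending to one. At these points (1) gives
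$$\mathbb EG_c(r_T)\le\alpha+7\delta+o(1).$$
Lemma A.1 with $N=1$, applied to the test with random threshold $c$, gives
$$\mathbb EG_c(0)\le\Pi(\alpha+7\delta+o(1),\,r_T).$$
The power of the original test at $\mu_T$ exceeds this by at most $7\delta$. Let $\delta,\epsilon\to0$. ∎

*Proof for Example 3.1.* For an estimate $X$ based on $T+o(T)$ periods, $X'\mu/|X|\to_ps^2/\sqrt{s^2+\kappa}$. The rule $w=X/|X|$ therefore gives (a).

If $\kappa=0$, then (b) follows from $|w'\mu|\le s$. If $\kappa>0$, draw $\mu$ uniformly on the sphere. Given $X$, the component of $\mu$ orthogonal to $X$ is uniformly oriented in $N-1$ dimensions, so its inner product with any $w$ chosen from $X$ is $o_p(1)$. Hence $|w'\mu|\le s^2/\sqrt{s^2+\kappa}+o_p(1)$ on average over $\mu$, which gives (b).

For a known subspace of fixed dimension, project $X$ on it and use the case $\kappa=0$. ∎

## Appendix B: Proofs related to section 4

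*Proof of Theorem 4.1.* Condition on $w$. The statistic in Step (4) has law $F_{K,q}(\ell)$ with $\ell=T|\beta'w|^2/w'\Sigma w$. Under $H_R$, $\ell\ge h^2s_w^2$. Quantiles of $F_{K,q}(\ell)$ increase with $\ell$. A rejection therefore requires either $\widehat s>s_w$, or that the statistic falls below the $\alpha-\alpha_0$ quantile of its own law. These events have probabilities at most $\alpha_0$ and $\alpha-\alpha_0$.

For the power, note that $n_2$ and $q$ are of order $\sqrt T$. Normal and chi-square tail bounds at level $\alpha/T$ give
$$\widehat s=s_w+O_p\big(T^{-1/4}\sqrt{\log T}\big),\qquad \widehat\sigma^2/w'\Sigma w\to_p1.$$
At $\beta=\tau\mu\omega'/R$ the noncentrality is $\tau^2h^2s_w^2$. The rejection probability thus tends to $G_c(\tau h_0s^*)$, where $G_c(h_0s^*)=\alpha$. ∎

*Proof of Theorem 4.2.* By invariance we take $\Sigma=I$. Collect the data in the $N\times T$ matrix
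$$\mathbf D=(\sqrt T\widehat\mu,\ Y,\ e_1,\dots,e_{T-K-1}).$$
If $N\ge T$, this matrix has rank $T$ almost surely. Any two such matrices differ by a nonsingular left factor, so invariant tests are constant. If $N<T$, an invariant test depends only on the row space $\mathcal S\subset\mathbb R^T$ of $\mathbf D$.

**Step (1): loadings orthogonal to $\mu$ have no effect.** Write $\sqrt T\beta=\mu\nu'+B$ with $\mu'B=0$. Then $B$ is bounded and $|\nu|/h\to\tau$. An invariant test has the same rejection probability at $B$ and at $OB$, for every orthogonal $O$ that fixes $\mu$. Let $O$ be uniform among these. The chi-square divergence of the resulting mixture from the law with $B=0$ is
$$\mathbb E\exp\{\operatorname{tr}(B'OB)\}-1.$$
The exponent is bounded and has second moment $\operatorname{tr}\{(B'B)^2\}/(N-1)\to0$. The divergence therefore tends to zero, and we may set $B=0$. This is the only step that uses $N\to\infty$. It proves (ii), because $H_R$ holds when $B=0$ and $|\nu|\ge h$.

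**Step (2): the density of $\mathcal S$.** Now $\mathbb E\mathbf D=\mu\gamma'$ with $\gamma=(\sqrt T,\nu',0)'$. Relative to a zero mean, the likelihood ratio of $\mathbf D$ is $\exp(s\gamma'z-s^2|\gamma|^2/2)$, where $z=\mathbf D'\mu/s$.

Under a zero mean and given $\mathcal S$, the vector $z$ is the product of a $\chi_T$ variable and an independent uniform unit vector of $\mathcal S$. Let $P$ be the projection on $\mathcal S$. Expanding the exponential shows that $\mathcal S$ has density
$$e^{-s^2|\gamma|^2/2}\,\Psi(s^2\gamma'P\gamma),\qquad \Psi(y)=\sum_{j\ge0}\frac{(T/2)_j}{(N/2)_j\,j!}\Big(\frac y2\Big)^j,$$
where $(\cdot)_j$ is the rising factorial. This is the rank-one case of a formula in James (1964).

**Step (3): local asymptotic normality.** Index the blocks of $P$ by $0$ for the first coordinate and $1$ for the next $K$. Then
$$\gamma'P\gamma=TP_{00}+2\sqrt T\,\nu'P_{10}+\nu'P_{11}\nu.$$
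Take $\nu=0$. The ratio $P_{00}/(1-P_{00})$ is distributed as $\chi^2_N(Ts^2)/\chi^2_{T-N}$ with independent numerator and denominator. Hence
$$P_{00}\to_pp=\frac{s_0^2+\kappa}{1+s_0^2}.$$

The law of $P$ is invariant under rotations of the last $T-1$ coordinates. The rest of its first column has squared length $P_{00}(1-P_{00})$. Its lower right block has trace $N-P_{00}$ and norm at most one. Therefore
$$Z_T:=\frac{\sqrt T\,P_{10}}{\sqrt{p(1-p)}}\to_dN(0,I_K),\qquad P_{11}\to_p\kappa I_K.$$

Next, $y\Psi'(y)/\Psi(y)$ is the mean of $j$ under weights proportional to the terms of $\Psi(y)$. The ratio of consecutive terms is
$$\frac{(T/2+j)\,y/2}{(N/2+j)(j+1)},$$
which decreases in $j$. If $y/T\to s_0^2p$ and $2j/T\to x>0$, this ratio tends to $(1+x)s_0^2p/\{(\kappa+x)x\}$. The limit is strictly decreasing in $x$ and equals one at $x=s_0^2$. The weights thus decay geometrically outside any neighborhood of $2j/T=s_0^2$, and $\Psi'(y)/\Psi(y)\to1/(2p)$.

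By the mean value theorem, uniformly over bounded $\nu$, the log likelihood ratio of $\nu$ against $0$ is
$$\frac{s_0^2}{2p}\Big(2\sqrt{p(1-p)}\,\nu'Z_T+\kappa|\nu|^2\Big)-\frac{s_0^2|\nu|^2}2+o_p(1)=s^*\nu'Z_T-\frac{s^{*2}|\nu|^2}2+o_p(1).$$
Here we used $s^{*2}=s_0^4(1-p)/p=s_0^2(1-\kappa/p)$.

**Step (4): the bound.** Let $\bar L_\tau$ and $\bar L_1$ be the averages of the likelihood ratio over the spheres of radius $|\nu|$ and $h$. The second sphere lies in the null. For an invariant test $\phi$ of level $\alpha$ and any $k>0$,
$$\mathbb E_0[\phi\bar L_\tau]\le k\alpha+\mathbb E_0(\bar L_\tau-k\bar L_1)_+.$$
By Step (3), the pair $(\bar L_\tau,\bar L_1)$ converges in law to the corresponding pair in the experiment $N(s^*\nu,I_K)$. The limits have mean one, so the sequences are uniformly integrable. Taking $k$ to be the Neyman–Pearson constant of the limit experiment, the right side tends to $\Pi(\alpha,h_0s^*,\tau)$, as in Lemma A.1.

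**Step (5): attainment.** The test with portfolio (2) is invariant, so Step (1) applies to it. By Theorem 4.1 it suffices to show $s_w\to_ps^*$. Let $d=T-K-q-2$ be the degrees of freedom of the Wishart matrix in (2). The partitioned inverse formula shows that $w$ is proportional to $X_1/|X_1|+\varsigma$. Given $X_1$, the vector $\varsigma$ is uniformly oriented in $X_1^\perp$, and $|\varsigma|^2$ is distributed as $\chi^2_{N-1}/\chi^2_{d-N+2}$. Hence
$$|\varsigma|^2\to_p\frac{\kappa}{1-\kappa},\qquad \varsigma'\mu\to_p0,\qquad \frac{X_1'\mu}{|X_1|}\to_p\frac{s_0^2}{\sqrt{s_0^2+\kappa}}.$$
These limits give $s_w\to_ps^*$. ∎

*Proof of Proposition 4.3.* Condition on $w$ and take any sequence of null distributions. Let $\rho$ and $\Omega$ be the population counterparts of $\widehat\rho$ and $\widehat\Omega$. Passing to a subsequence, assume that both converge. Put $v_T=\sqrt{T_1}\rho$.

The function $Q_\alpha$ is 1-Lipschitz in $v$. If $\rho\not\to0$, the left side of (3) is of exact order $\sqrt T$, while the right side is $O_p(1+\sqrt T/R)$. The rejection probability then tends to zero.

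If $\rho\to0$, standardizing in the sample has a negligible effect. The moment bounds give $\sqrt{T_1}\widehat\rho-v_T\to_dN(0,\Omega)$ and $\widehat\Omega-\Omega\to_p0$. Under the null, the Sharpe ratio of $w$ is at most $R|\rho|$ in absolute value. Hence $\sqrt{T_1}|\widetilde s|/R\le|v_T|+O_p(1/R)$, and the right side of (3) is at most $Q_\alpha(v_T,\widehat\Omega)+o_p(1)$.

The total variation distance between $N(v,\widehat\Omega)$ and $N(v,\Omega)$ does not depend on $v$ and tends to zero. For any $\epsilon>0$ we thus have $Q_\alpha(v_T,\widehat\Omega)\le Q_{\alpha+\epsilon}(v_T,\Omega)$ with probability tending to one. Convergence to a nondegenerate normal law is uniform over balls, and thin spherical shells have uniformly small normal probability. The limiting rejection probability is therefore at most $\alpha+\epsilon$, for every $\epsilon>0$.

If $g_t$ is independent of $x_t$, then $\rho=0$ and $\Omega=I_K$. The left side of (3) converges in law to $|\zeta_K|$. The right side converges in probability to the value $c$ with $G_c(h_0s^*)=\alpha$. The power tends to $G_c(0)=\Pi(\alpha,h_0s^*)$. ∎
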